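\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lem}[equation]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathcal P}
\newcommand{\lam}{\lambda^{(m)}}
\newcommand{\sig}{\sigma^{(m)}}

\title{Failure of the Szeg\H{o}--Weinberger and Brock inequalities\\ for polyharmonic operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent
{\bf Abstract:}
We prove that the ball does not in general maximize the first positive Neumann or Steklov eigenvalue of $(-\Delta)^m$ under volume constraint. In the plane this happens already for $m=3$. In every dimension, a fixed smooth convex domain beats the ball by a factor which is exponential in $m$. We determine the Neumann eigenvalue of an arbitrary bounded convex domain up to a power of $m$, in terms of the ellipses contained in the domain. As a consequence, the optimal centrally symmetric convex planar domains converge to a square as $m\to\infty$.

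\vspace{11pt}

\noindent
{\bf Keywords:} polyharmonic operator, Neumann and Steklov boundary conditions, isoperimetric inequality, Bramble--Hilbert lemma, extremal function.

\vspace{6pt}
\noindent
{\bf 2020 Mathematics Subject Classification:} Primary 35P15; Secondary 32U35, 35J40, 41A10, 49Q10, 52A40.

\section{Introduction}

Let $\Omega$ be a bounded Lipschitz domain in $\mathbb R^N$, $N\ge2$, and let $m\ge1$ be an integer. We consider the Neumann problem for $(-\Delta)^m$,
\begin{equation}\label{neu}
\int_\Omega D^mu:D^m\varphi\,dx=\lambda\int_\Omega u\varphi\,dx,\qquad\forall\varphi\in H^m(\Omega),
\end{equation}
and the Steklov problem obtained by placing the mass on the boundary,
\begin{equation}\label{ste}
\int_\Omega D^mu:D^m\varphi\,dx=\sigma\int_{\partial\Omega}u\varphi\,dS,\qquad\forall\varphi\in H^m(\Omega).
\end{equation}
The polynomials of degree less than $m$ solve both problems with eigenvalue zero. We denote the first positive eigenvalues, or fundamental tones, by $\lam(\Omega)$ and $\sig(\Omega)$. We ask whether
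\begin{equation}\label{ISO}
\lam(\Omega)\le\lam(\Omega^*),\qquad\sig(\Omega)\le\sig(\Omega^*),
\end{equation}
where $\Omega^*$ is a ball of measure $|\Omega|$.

For $m=1$ these are the inequalities of Szeg\H{o} and Weinberger \cite{szego,weinberger} and of Brock \cite{brock}. For a plate under tension, that is, for the operator $\Delta^2-\tau\Delta$ with $\tau>0$, their analogues were proved by Chasman \cite{chas} and by Buoso and Provenzano \cite{bp} (see \cite{bcp} for sharp quantitative versions). In all these cases the kernel consists of the constants, and a translation makes the trial functions orthogonal to it. Buoso and Provenzano \cite[\S6]{bp} observed that this device is no longer sufficient for $\tau=0$, where the kernel is larger, and suggested that (\ref{ISO}) should nevertheless hold for $m=2$. This raises the question of whether a large kernel is only an obstacle to the proof, or whether it can change the optimal shape.

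The number $\lam(\Omega)^{-1/2}$ is also the best constant in the $L^2$ Bramble--Hilbert inequality \cite{bh}, and we refer to \cite{dl,verf} for estimates on convex domains. On an interval the positive Neumann eigenvalues coincide with the Dirichlet ones, and the behavior of the first as $m\to\infty$ was found by B\"ottcher and Widom \cite{bw}. Large order asymptotics for the Dirichlet problem in higher dimension are studied by Buoso and Freitas \cite{bf}.

Problem (\ref{neu}) is different from the eigenvalue problem for a power of the Neumann Laplacian, for which the ball is optimal (see \cite{dfz}). We also mention that Bobkov and Parini \cite{bobpar} have disproved the Szeg\H{o}--Weinberger inequality for a nonlocal operator, the fractional Laplacian.

The aim of this paper is to show that the kernel does change the optimal shape. We prove that, in every dimension, both inequalities in (\ref{ISO}) fail for all large $m$, and by an exponential factor (Theorem \ref{fail}). In the plane, the Steklov inequality fails for every $m\ge3$ (Theorem \ref{stek}), and the Neumann inequality fails for $m=3$ (Theorem \ref{tri}) and for every $m\ge20$ (Proposition \ref{twenty}). We do not settle the case $m=2$.

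The result in general dimension rests on an asymptotic formula. For every bounded convex domain we prove that
\begin{equation}\label{law}
\lam(\Omega)=(m!)^2\left(\frac{2}{R(\Omega)}\right)^{2m}m^{O(1)}\qquad{\rm as}\ m\to\infty,
\end{equation}
where $R(\Omega)^2$ is the largest value of $\alpha^2+\beta^2$ among the ellipses in $\overline\Omega$ with semi-axes $\alpha,\beta$ (Theorem \ref{main}). In the limit, the shape optimization problem thus becomes the geometric problem of minimizing $R$ at fixed volume. The ball never solves it. Among centrally symmetric convex planar domains its only solution is the square, and the optimal domains in this class converge to it (Theorem \ref{limit}).

The paper is organized as follows. Section \ref{sec:2} contains the notation and the variational formulation. In Section \ref{sec:3} we prove (\ref{law}), using the description of the extremal function of a convex body due to Burns, Levenberg and Ma'u and the $L^2$ theorems of H\"ormander and Skoda. In Section \ref{sec:4} we study the geometric problem. In Section \ref{sec:5} we treat low orders by perturbing the disk. Section \ref{sec:6} contains some remarks and open questions.

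\section{Setting of the problem}
\label{sec:2}

We write $D^mu:D^mv=\sum_I\partial_Iu\,\partial_Iv$, where $I$ runs through all ordered $m$-tuples in $\{1,\dots,N\}$, and $|D^mu|^2=D^mu:D^m\bar u$. We denote by $\PP_{m-1}$ the space of polynomials of degree at most $m-1$ and by $B$ the unit ball. By the Rayleigh principle,
\begin{equation}\label{ray}
\frac1{\lam(\Omega)}=\max_u\min_{P\in\PP_{m-1}}\frac{\int_\Omega|u-P|^2dx}{\int_\Omega|D^mu|^2dx},\qquad
\frac1{\sig(\Omega)}=\max_u\min_{P\in\PP_{m-1}}\frac{\int_{\partial\Omega}|u-P|^2dS}{\int_\Omega|D^mu|^2dx},
\end{equation}
where $u\in H^m(\Omega)\setminus\PP_{m-1}$. Functions may be taken complex-valued. The eigenvalue $\sigma^{(2)}$ is the one called $\lambda_{N+2}$ in \cite[\S6]{bp}.

By an ellipse we mean a curve $t\mapsto a+ce^{it}+\bar ce^{-it}$ with $a\in\mathbb R^N$ and $c\in\mathbb C^N$. Segments are included. The semi-axes $\alpha,\beta\ge0$ satisfy $\alpha^2+\beta^2=4|c|^2$. For a bounded convex domain we set
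\begin{equation}\label{defR}
R(\Omega):=\max\left\{\sqrt{\alpha^2+\beta^2}\,:\,\overline\Omega\ \text{contains an ellipse with semi-axes}\ \alpha,\beta\right\}.
\end{equation}
Thus $R(\Omega)$ is the largest radius of the director circle of an inscribed ellipse. The functional $R$ is invariant under rigid motions, monotone under inclusion and homogeneous of degree one. Hence it is continuous on convex bodies for the Hausdorff distance. Clearly $R(\Omega)\ge\frac12{\rm diam}\,\Omega$ and $R(B)=\sqrt2$.

\section{Asymptotic behavior of the fundamental tone}
\label{sec:3}

Throughout this section $\Omega$ is a bounded convex domain containing the origin. We set
$$
K=\overline\Omega,\qquad\rho=R(\Omega)/2,\qquad h(y)=\max_{x\in K}x\cdot y.
$$
We assume $m>2N$ and put $n=m-2N$. The letter $C$ denotes positive constants which depend only on $\Omega$. We plan to prove the following

\begin{thm}\label{main}
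Let $\Omega$ be a bounded convex domain in $\mathbb R^N$ and let $m>2N$. Then
\begin{equation}\label{two}
\frac{1}{Cm^{9N+3}}\le\frac{\lam(\Omega)}{(m!)^2}\left(\frac{R(\Omega)}2\right)^{2m}\le4(4m^2)^N.
\end{equation}
The lower bound also holds for $\sig(\Omega)$. More precisely, every $u\in H^m(\Omega)$ satisfies
\begin{equation}\label{BH}
\min_{P\in\PP_{m-1}}\|u-P\|^2_{L^\infty(\Omega)}\le Cm^{9N+3}\frac{\rho^{2m}}{(m!)^2}\int_\Omega|D^mu|^2dx.
\end{equation}
\end{thm}

We first approximate exponentials by polynomials. We then pass to arbitrary functions by dividing Fourier transforms.

\subsection{Polynomial approximation of exponentials}

Let $V$ be the Siciak--Zaharjuta extremal function of $K$, that is, the supremum of the plurisubharmonic functions on $\mathbb C^N$ which are non-positive on $K$ and at most $\log^+|z|+O(1)$. It is continuous, plurisubharmonic and non-negative (see \cite[Chapter 5]{klimek}).

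We recall the following theorem of Burns, Levenberg and Ma'u \cite{blm1,blm2} (see also \cite[\S2]{blmr}). For every $z\in\mathbb C^N\setminus K$ there exist an ellipse $a+ce^{it}+\bar ce^{-it}$ contained in $K$ and a number $w\in\mathbb C$, $|w|>1$, such that
\begin{equation}\label{leaf}
z=a+cw+\bar c\,w^{-1},\qquad V(z)=\log|w|.
\end{equation}

\begin{lem}\label{lemV}
Let $d(z)$ be the distance from $z\in\mathbb C^N$ to $K$. Then
$$
V(z)\le\log(1+|z|)+C,\qquad V(z)\le C\sqrt{d(z)},\qquad d(z)\le\rho\,e^{V(z)}.
$$
\end{lem}

\begin{proof}
Each point of $K$ is a vertex of a parallelepiped contained in $K$, which is mapped onto $[-1,1]^N$ by an affine map with uniformly bounded coefficients. The extremal function decreases when the set grows, and that of the cube is $\max_j\log|z_j+\sqrt{z_j^2-1}|$. This gives the first two inequalities.

For the third, use (\ref{leaf}) and put $t=|w|$. The point $x=a+cw/t+\bar c\,t/w$ belongs to $K$, and $|c|\le\rho$. Hence $|z-x|\le|c|(t-1)+|c|(1-1/t)\le\rho t$.
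\end{proof}

The next lemma follows the well-known $\bar\partial$ proof of the Bernstein--Walsh theorem. We use H\"ormander's theorem \cite[Theorem 4.4.2]{hor}: if $\psi$ is plurisubharmonic on $\mathbb C^N$ and $f$ is a $\bar\partial$-closed $(0,1)$-form with $\int|f|^2e^{-\psi}<\infty$, then $\bar\partial v=f$ has a solution such that $\int|v|^2e^{-\psi}(1+|z|^2)^{-2}\le\int|f|^2e^{-\psi}$.

\begin{lem}\label{lemexp}
For every $\xi\in\mathbb C^N$ there exists $P\in\PP_{m-1}$ such that
$$
\max_{x\in K}\left|e^{-i\xi\cdot x}-P(x)\right|\le A\,|\xi|^ne^{h({\rm Im}\,\xi)},\qquad{\rm where}\quad A=Cm^{2N+1}e^m\left(\frac\rho m\right)^n.
$$
\end{lem}

\begin{proof}
We may assume $\xi\ne0$. Put $T=m/|\xi|$, $g(z)=e^{-i\xi\cdot z}$ and $h=h({\rm Im}\,\xi)$. Then $|g(z)|\le e^{h+|\xi|d(z)}$. If $T\le e\rho$, then $e^m(\rho/T)^n\ge1$ and we take $P=0$.

Let $T>e\rho$. Choose a smooth function $\chi$ with $\chi=1$ on $\{d\le T\}$, $\chi=0$ on $\{d\ge T+T/m\}$ and $|\nabla\chi|\le Cm/T$. The support of $\nabla\chi$ has volume at most $CT^{2N}$. On it we have $|g|\le e^{h+m+1}$ and, by Lemma \ref{lemV}, $e^{-V}\le\rho/T$. H\"ormander's theorem with $\psi=2mV$ gives a solution of $\bar\partial v=g\bar\partial\chi$ such that
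$$
\int_{\mathbb C^N}\frac{|v|^2e^{-2mV}}{(1+|z|^2)^2}\le Cm^2T^{2N-2}e^{2h+2m}\left(\frac\rho T\right)^{2m}\le Cm^2e^{2h+2m}\left(\frac\rho T\right)^{2n}.
$$
The function $P=\chi g-v$ is entire, and $\int|P|^2(1+|z|)^{-2m-4}<\infty$. Hence it is a polynomial of degree less than $m+2-N\le m$.

Finally, let $x\in K$. In the ball of $\mathbb C^N$ with center $x$ and radius $\rho/m^2$ we have $\chi=1$ and $mV\le C$. There $v=g-P$ is holomorphic, and the mean value inequality gives
$$
|g(x)-P(x)|^2\le Cm^{4N+2}e^{2h+2m}(\rho/T)^{2n}.\qedhere
$$
\end{proof}

\subsection{The two-sided estimate}

We recall Skoda's division theorem \cite[Th\'eor\`eme 1]{skoda}, in the case where the generators are the coordinates. Let $\psi$ be plurisubharmonic on $\mathbb C^N$, let $s>N-1$, and let $F$ be an entire function for which the right-hand side of (\ref{sk}) is finite. Then $F=\sum_j\xi_jF_j$, with entire functions $F_j$ satisfying
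\begin{equation}\label{sk}
\sum_{j=1}^N\int_{\mathbb C^N}|F_j|^2|\xi|^{-2s}e^{-\psi}\le\frac{s}{s-N+1}\int_{\mathbb C^N}|F|^2|\xi|^{-2s-2}e^{-\psi}.
\end{equation}
The constant is $1+O(1/s)$, so $n$ successive divisions cost only a power of $n$.

\begin{lem}\label{lemdiv}
Let $\mu$ be a complex measure on $K$, of total variation at most one, which annihilates $\PP_{m-1}$. Then $\mu=\sum_I\partial_IM_I$, where $I$ runs through the ordered $n$-tuples, the distributions $M_I$ are supported in $K$, and
$$
\sum_I\|M_I\|^2_{H^{-2N}(\mathbb R^N)}\le Cm^NA^2.
$$
\end{lem}

\begin{proof}
Let $F(\xi)=\int e^{-i\xi\cdot x}d\mu(x)$ and $\psi(\xi)=2h({\rm Im}\,\xi)$. The function $\psi$ is convex and Lipschitz. By Lemma \ref{lemexp}, $|F|^2e^{-\psi}\le\min\{1,A^2|\xi|^{2n}\}$. Splitting the integral at $|\xi|=m/\rho$, we get
$$
\int_{\mathbb C^N}|F|^2|\xi|^{-2n-2N+1}e^{-\psi}\le CmA^2+C(\rho/m)^{2n-1}\le CmA^2.
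$$
We apply (\ref{sk}) to $F$, then to each quotient, and so on, with $s=N-\frac12+j$ for $j=n-1,\dots,0$. We obtain $F=\sum_I(i\xi_{i_1})\cdots(i\xi_{i_n})F_I$, where
$$
\sum_I\int_{\mathbb C^N}|F_I|^2|\xi|^{-2N+1}e^{-\psi}\le CmA^2\prod_{j=0}^{n-1}\frac{j+N-\frac12}{j+\frac12}\le Cm^NA^2.
$$
The mean value inequality on unit balls yields
$$
\sum_I|F_I(\xi)|^2\le Cm^NA^2(1+|\xi|)^{2N-1}e^{2h({\rm Im}\,\xi)}.
$$
By the Paley--Wiener--Schwartz theorem, $F_I$ is the Fourier transform of a distribution $M_I$ supported in $K$. The norm estimate follows on multiplying the last inequality by $(1+|\xi|^2)^{-2N}$ and integrating over $\mathbb R^N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We prove (\ref{BH}) first. By density we may assume $u\in C_c^\infty(\mathbb R^N)$. Let $\mu$ and $M_I$ be as in Lemma \ref{lemdiv}. The dilates $M_I(\cdot/t)$, $t<1$, have compact support in $\Omega$ and converge to $M_I$ in $H^{-2N}$ as $t\to1$. Hence $M_I$ annihilates the functions of $H^{2N}(\mathbb R^N)$ which vanish in $\Omega$. Using an extension operator for $H^{2N}(\Omega)$ and the Cauchy--Schwarz inequality, we obtain
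$$
\left|\int u\,d\mu\right|^2\le Cm^NA^2\sum_{j=n}^m\int_\Omega|D^ju|^2dx.
$$
The left-hand side does not change if we subtract an element of $\PP_{m-1}$ from $u$ near $K$. We may thus assume that all derivatives of $u$ of order less than $m$ have mean zero in $\Omega$. The Poincar\'e inequality, applied at most $2N$ times, then bounds the sum by $C\int_\Omega|D^mu|^2dx$. Since $m!\le e\sqrt m\,(m/e)^m$, we have
$$
m^NA^2\le Cm^{9N+2}\left(\frac{e\rho}m\right)^{2m}\le Cm^{9N+3}\frac{\rho^{2m}}{(m!)^2}.
$$
By the Hahn--Banach theorem, the supremum of $|\int u\,d\mu|$ over all such $\mu$ is the distance from $u$ to $\PP_{m-1}$ in $C(K)$. This proves (\ref{BH}), and the lower bounds for $\lam$ and $\sig$ follow from (\ref{ray}).

For the upper bound, take an ellipse $a+ce^{it}+\bar ce^{-it}$ in $K$ with $|c|=\rho$, and let $u(x)=(\bar c\cdot x/\rho)^m$. Then $|D^mu|=m!$. For any $P\in\PP_{m-1}$, the restriction of $u-P$ to the ellipse is a trigonometric polynomial in which $e^{imt}$ has coefficient $\rho^m$. Hence $\max_K|u-P|\ge\rho^m$.

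Let $x_0$ be a maximum point. By Markov's inequality on the segments issuing from $x_0$, the function $|u-P|$ is at least half its maximum on $x_0+(K-x_0)/(4m^2)$. Therefore
$$
\int_\Omega|u-P|^2dx\ge\tfrac14\rho^{2m}(4m^2)^{-N}|\Omega|,
$$
and (\ref{ray}) gives the upper bound in (\ref{two}).
\end{proof}

\section{Failure of the isoperimetric inequalities. The limit shape}
\label{sec:4}

\subsection{Comparison with the ball}

An odd perturbation of the ball changes the volume only to second order. We show that it can decrease $R$ to first order.

\begin{thm}\label{fail}
For every $N\ge2$ there exist a smooth bounded convex domain $\Omega$ in $\mathbb R^N$ and a number $\kappa>1$ such that
$$
\lam(\Omega)\ge\kappa^m\lam(\Omega^*),\qquad\sig(\Omega)\ge\kappa^m\sig(\Omega^*)
$$
for all sufficiently large $m$. The domain can be chosen of constant width and arbitrarily close to a ball in the $C^\infty$ topology.
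\end{thm}

\begin{proof}
Let $\phi(x)=x_1^3+x_2^5+\dots+x_N^{2N+1}$. For small $\eps>0$, the function $1+\eps\phi$ on the unit sphere is the support function of a smooth convex domain $\Omega_\eps$. Since $\phi$ is odd, $\Omega_\eps$ has constant width and $|\Omega_\eps|=|B|+O(\eps^2)$. Thus $R(\Omega_\eps^*)^2=2+O(\eps^2)$.

For an orthonormal pair $e,f$ put $\omega(t)=e\cos t+f\sin t$. If $j$ is the largest index with $(e_j,f_j)\neq(0,0)$, then $\phi(\omega(t))$ is a trigonometric polynomial of degree exactly $2j+1\ge3$. By compactness of the set of pairs, there exists $\delta>0$ such that
$$
\frac1{2\pi}\int_0^{2\pi}|\phi(\omega(t))-a\cdot\omega(t)|\,dt\ge\delta
$$
for all $e,f$ and all $a\in\mathbb R^N$.

Consider an ellipse in $\overline{\Omega}_\eps$ with center $a$ and semi-axes $\alpha e$, $\beta f$. Let $p(t)=(\alpha^2\cos^2t+\beta^2\sin^2t)^{1/2}$. Comparing support functions in the two directions $\pm\omega(t)$, we find
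$$
0\le p(t)\le1-|\eps\phi(\omega(t))-a\cdot\omega(t)|.
$$
In particular $p^2\le p$, so that
$$
\alpha^2+\beta^2=\frac1\pi\int_0^{2\pi}p^2dt\le2(1-\delta\eps).
$$
Hence $R(\Omega_\eps)<R(\Omega_\eps^*)$ for small $\eps$. The statement for $\lam$ follows from (\ref{two}), with any $\kappa$ such that $1<\kappa<R(\Omega_\eps^*)^2/R(\Omega_\eps)^2$.

For $\sig$ we also need an upper bound on the ball. The trial function used for $B$ in the proof of Theorem \ref{main} can be taken to be a multiple of $u=(x_1+ix_2)^m$. This function is orthogonal to $\PP_{m-1}$ on $\partial B$, and $\int_{\partial B}|u|^2dS=(2m+N)\int_B|u|^2dx$. So the upper bound in (\ref{two}) holds for $\sig(B)$. After rescaling, we conclude as before.
\end{proof}

In the plane an elementary argument gives an explicit range.

\begin{prop}\label{twenty}
Let $N=2$ and let $S$ be a square. Then $\lam(S)>\lam(S^*)$ for all $m\ge20$.
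\end{prop}

\begin{proof}
Let $P_j$ be the orthonormal Legendre polynomials. Their $p$-th derivatives are orthogonal for the weight $(1-x^2)^p\le1$, with squared norms $(j+p)!/(j-p)!\ge(2p)!$ for $j\ge p$. We expand a function on $(-1,1)^2$ in the products $P_j(x_1)P_k(x_2)$ and insert these weights in each term of the energy. If $j+k\ge m$, there are $p\le j$ and $q\le k$ with $p+q=m$. Hence
$$
\lam\big((-1,1)^2\big)\ge\min_{p+q=m}\binom mp(2p)!\,(2q)!\ge(m!)^2\binom m{\lfloor m/2\rfloor},
$$
since $(2p)!/p!$ is log-convex and the minimum is therefore attained at $p=\lfloor m/2\rfloor$. The trial function $(x_1+ix_2)^m$ gives $\lam(B)\le(m+1)2^m(m!)^2$. By scaling,
$$
\frac{\lam(S)}{\lam(S^*)}\ge\frac1{m+1}\left(\frac2\pi\right)^m\binom m{\lfloor m/2\rfloor}.
$$
The right-hand side exceeds $1.05$ for $m=20$. The ratio of two consecutive values is at least $\frac4\pi\left(\frac{m+1}{m+2}\right)^2$, which exceeds one for $m\ge20$.
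\end{proof}

\subsection{Centrally symmetric planar domains}

We solve the geometric problem in this class by the method of Ball's reverse isoperimetric inequality \cite{ball}. We use two known facts. First, suppose that unit vectors $\nu_i$ and numbers $c_i>0$ satisfy $\sum c_i\nu_i\otimes\nu_i=I$. Then the Brascamp--Lieb inequality, in the form given in \cite{ball}, implies
\begin{equation}\label{BL}
\big|\{x:|x\cdot\nu_i|\le r_i\ \text{for all}\ i\}\big|\le\prod_i(2r_i)^{c_i}.
\end{equation}
Second, if the ellipse of maximal area in a centrally symmetric planar convex body is a disk of radius $r$, and the body has area $4r^2$, then the body is a square (see Barthe \cite{barthe}).

\begin{lem}\label{square}
Let $\Omega$ be a centrally symmetric bounded convex domain in $\mathbb R^2$. Then $|\Omega|\le2R(\Omega)^2$, with equality if and only if $\Omega$ is a square.
\end{lem}

\begin{proof}
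Let $K=\overline\Omega=-K$ have support function $h$, and let $R=R(\Omega)$. An ellipse in $K$ remains in $K$ when its center is moved to the origin. Its support function is then $(X\omega\cdot\omega)^{1/2}$, for a matrix $X\ge0$ with trace $\alpha^2+\beta^2$. Thus
$$
R^{-2}=\min_{X\ge0,\ {\rm tr}X=1}\ \max_{|\omega|=1}\frac{X\omega\cdot\omega}{h(\omega)^2}.
$$
By the minimax theorem there are finitely many unit vectors $\omega_i$ and weights $t_i>0$, with $\sum t_i=1$, such that
$$
M:=R^2\sum_it_i\frac{\omega_i\otimes\omega_i}{h(\omega_i)^2}\ge I.
$$
Put $y_i=RM^{-1/2}\omega_i/h(\omega_i)$, $\nu_i=y_i/|y_i|$, $c_i=t_i|y_i|^2$ and $r_i=R/|y_i|$. Then
$$
\sum c_i\nu_i\otimes\nu_i=I,\qquad\sum c_i=2,\qquad\sum c_ir_i^2=R^2,
$$
and $M^{1/2}K$ is contained in the set in (\ref{BL}). By the arithmetic-geometric mean inequality,
$$
|K|\le|M^{1/2}K|\le4\prod_i(r_i^2)^{c_i/2}\le2R^2.
$$

If equality holds, then $M=I$, all the $r_i$ equal $r=R/\sqrt2$, and $K$ is the set in (\ref{BL}). By John's theorem, the disk of radius $r$ is the ellipse of maximal area in $K$. Since $|K|=4r^2$, the body $K$ is a square. Conversely, for $K=[-r,r]^2$ we have $X_{11},X_{22}\le r^2$, with equality for the inscribed circle. So $R^2=2r^2$.
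\end{proof}

We are ready to identify the limit shape.

\begin{thm}\label{limit}
Let $\Lambda_m$ be the supremum of $\lam$ over the centrally symmetric convex planar domains of unit area. Then
$$
\Lambda_m=8^m(m!)^2m^{O(1)}.
$$
Let $\Omega_m$ be domains in this class such that $\lam(\Omega_m)\ge\Lambda_m/2$. Then, up to rigid motions, $\Omega_m$ converges to the unit square in the Hausdorff distance.
\end{thm}

\begin{proof}
The constant in the upper bound of (\ref{two}) does not depend on the domain. By Lemma \ref{square}, $(2/R)^2\le8$ in this class, which gives the upper estimate for $\Lambda_m$. The lower estimate is (\ref{two}) for the unit square.

The same two bounds give $\limsup R(\Omega_m)^2\le1/2$. In particular the diameters are bounded. After centering the domains, Blaschke's theorem shows that every subsequence has a further subsequence converging to a centrally symmetric convex body of unit area with $R^2\le1/2$. By Lemma \ref{square}, this body is a square.
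\end{proof}

\section{The fundamental tone of the disk. Isovolumetric perturbations}
\label{sec:5}

In this section $N=2$. We write $z=re^{i\theta}$, $s=r^2$, $\partial=\partial_z$ and $\bar\partial=\partial_{\bar z}$. We denote by $\langle f\rangle$ the mean of $f$ over $B$ and by $\{f\}$ its mean over $\partial B$. We say that a function of the form $g(r)e^{in\theta}$ has order $n$. The energy
$$
E_m(u):=\langle|D^mu|^2\rangle=2^m\sum_{a+b=m}\binom mb\langle|\partial^a\bar\partial^bu|^2\rangle
$$
splits according to the order, and so do the numerators in (\ref{ray}) on $B$.

Let $Z_{pq}$ be the Zernike polynomials, orthonormal for $\langle\cdot\rangle$. The polynomial $Z_{pq}$ has degree $p+q$ and order $p-q$. By the differentiation formulas for disk polynomials (see \cite{wun}), for fixed $a,b$ with $a+b=m$ the functions $\partial^a\bar\partial^bZ_{pq}$ are orthogonal for the weight $(1-s)^m$, and
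$$
\langle(1-s)^m|\partial^a\bar\partial^bZ_{pq}|^2\rangle=\frac{(p+b)!\,(q+a)!}{(p-a)!\,(q-b)!}.
$$
The right-hand side is understood to be zero if $a>p$ or $b>q$. Hence, for $u=\sum u_{pq}Z_{pq}$,
\begin{equation}\label{zer}
E_m(u)\ge\sum_{p,q}\mu_{pq}|u_{pq}|^2,\qquad\mu_{pq}:=2^m\sum_{a+b=m}\binom mb\frac{(p+b)!\,(q+a)!}{(p-a)!\,(q-b)!}.
\end{equation}
The numbers $\mu_{pq}$ are non-decreasing in $p$ and in $q$.

The perturbed domains $\Omega_\eps$ below are invariant under $z\mapsto\bar z$, so even and odd functions can be treated separately. We pull all forms back to $B$ by diffeomorphisms which commute with this reflection, depend analytically on $\eps$, and are the identity on $\frac12B$. Simple eigenvalues and their eigenfunctions are then analytic in $\eps$ (see \cite[Chapter VII]{kato}).

\subsection{The Steklov problem}

\begin{lem}\label{stekdisk}
Let $m\ge2$. Modulo $\PP_{m-1}$, the maximizers in the formula (\ref{ray}) for $\sig(B)$ are the non-zero linear combinations of $u$ and $\bar u$, where $u=g(r)e^{im\theta}$ is a polynomial, $g$ is real and $g(1)=1$.
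\end{lem}

\begin{proof}
On functions of order $n$ the numerator in (\ref{ray}) vanishes if $|n|<m$, and equals $2\pi|u(1)|^2$ otherwise. Let $u$ have order $n>m$. Then $\langle|\partial u|^2-|\bar\partial u|^2\rangle=n|u(1)|^2$, and $\partial u$ has order $n-1$. By (\ref{zer}) with $m-1$ in place of $m$,
$$
E_m(u)\ge2E_{m-1}(\partial u)\ge2^m\frac{(m-1)!\,n!}{(n-m)!}|u(1)|^2\ge\frac{m+1}m\,2^m(m!)^2|u(1)|^2.
$$
Since $E_m(z^m)=2^m(m!)^2$, the maximum is attained only in the orders $\pm m$. In each of them the numerator has rank one, so the maximizer is unique up to a factor. It is polyharmonic and has a fixed order, hence it is a polynomial.
\end{proof}

\begin{thm}\label{stek}
Let $m\ge3$, $\phi=\cos m\theta+\cos2m\theta$ and $\Omega_\eps=\{s<1+2\eps\phi\}$. Then $|\Omega_\eps|=|B|$, and $\sig(\Omega_\eps)>\sig(B)$ for all small $\eps>0$.
\end{thm}

\begin{proof}
The area is $\pi$ because $\{\phi\}=0$. Put $\sigma=\sig(B)$. In (\ref{ray}) we may restrict to the functions which are orthogonal to $\PP_{m-1}$ on $\frac12B$. For them the energy is equivalent to the squared $H^m$ norm, uniformly in $\eps$.

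We consider even functions first. The polynomial $(s-1)/(2\eps)$ belongs to $\PP_{m-1}$, because $m\ge3$, and it equals $\phi$ on $\partial\Omega_\eps$. Take even maximizers of unit energy. Along a subsequence as $\eps\to0$, their pull-backs converge weakly in $H^m(B)$ and strongly in $L^2(\partial B)$ to an even function $u_0$ of energy at most one. The upper limit of the quotients is then at most
$$
{\rm dist}^2_{L^2(\partial B)}\big(u_0,\PP_{m-1}+\mathbb C\phi\big).
$$
This number is strictly less than $1/\sigma$. Indeed, by Lemma \ref{stekdisk}, equality would force $u_0$ to be a non-zero multiple of ${\rm Re}\,u$ modulo $\PP_{m-1}$, and would then force $\cos m\theta$ to be orthogonal to $\phi$.

For odd functions, we replace $\PP_{m-1}$ in the minimum in (\ref{ray}) by the space of harmonic polynomials of degree less than $m$. This can only increase the maximum. We call the new maximum $1/\tilde\sigma(\eps)$. The traces of a basis of these polynomials are linearly independent on $\partial B$, so the new numerator is analytic in $\eps$. Moreover $\tilde\sigma(0)=\sigma$ is simple, with eigenfunction $v={\rm Im}\,u$. The quotient of $v$ on $\Omega_\eps$ differs from $1/\tilde\sigma(\eps)$ by $O(\eps^2)$, and the projection of $v$ onto the harmonic polynomials contributes $O(\eps^2)$. This gives the Hadamard formula
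\begin{equation}\label{had}
\tilde\sigma'(0)=2\left\{\phi\left(|D^mv|^2-\sigma\partial_r(v^2)-\sigma v^2\right)\right\}.
\end{equation}
On $\partial B$ we have $2|D^mv|^2=e_0-e_1\cos2m\theta$, with constants $|e_1|\le e_0$. Hence
$$
2\tilde\sigma'(0)=\sigma(2g'(1)+1)-e_1.
$$
Formula (\ref{had}) also holds for $\phi=1$, that is, for dilations. In that case it reads $(1-2m)\sigma=e_0-\sigma(2g'(1)+1)$. Therefore $2\tilde\sigma'(0)\ge(2m-1)\sigma>0$, and the proof is complete.
\end{proof}

\subsection{The Neumann problem}

From now on $m=3$ and $E=E_3$, and $E(\cdot,\cdot)$ is the associated sesquilinear form. We set
$$
T(w)=(\partial^3w,\partial^2\bar\partial w,\partial\bar\partial^2w,\bar\partial^3w)\big|_{z=1},\qquad[X,Y]=X_0Y_0+3X_1Y_1+3X_2Y_2+X_3Y_3.
$$
For $w=z^ns^j$ and $w'=z^ns^k$, both of degree at least three, we have
\begin{equation}\label{mon}
E(w,w')=\frac{8[T(w),T(w')]}{n+j+k-2}.
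\end{equation}
We need only rough information on the fundamental mode.

\begin{lem}\label{neudisk}
The eigenvalue $\lambda=\lambda^{(3)}(B)$ lies in $[880,890]$. Its eigenspace is spanned by $u$ and $\bar u$, where $u=z^3\sum_{k\ge0}a_ks^k$, the $a_k$ are real and $a_0=1$. Let
$$
T_k=T(z^3s^k),\quad X=\sum a_kT_k,\quad Y=\sum ka_kT_k,\quad g=u(1),\quad g'=\partial_ru(1).
$$
Then $0.758\le g\le0.768$, $g'\le1.99$, $[X,X]\le13.1$, $[Y,Y]\le3.32$, and
$$
X\in[2.26,2.64]\times[-1.35,-1.12]\times[0.41,0.46]\times[-0.10,-0.09].
$$
\end{lem}

\begin{proof}
The equation $-\Delta^3u=\lambda u$ is equivalent to
\begin{equation}\label{rec}
a_{k+3}=-\frac{\lambda a_k}{64(k+1)(k+2)\cdots(k+6)}.
\end{equation}
The three natural boundary conditions hold if and only if (\ref{neu}) holds with $\bar\varphi=z^3s^i$, $i=0,1,2$. By (\ref{mon}) and (\ref{rec}) this means $\sum_kb_{ik}a_k=0$, where
$$
b_{ik}=\frac{[T_i,T_k]+8(k-2)(k-1)\cdots(k+3)}{i+k+1},\qquad
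\mathbf b:=(b_{ik})_{i,k\le2}=\begin{pmatrix}36&72&120\\72&336&720\\120&720&1740\end{pmatrix}.
$$
Equivalently, $\mathbf a:=(a_0,a_1,a_2)^t=-\sum_{k\ge3}a_k\mathbf x_k$, where $\mathbf x_k=\mathbf b^{-1}(b_{0k},b_{1k},b_{2k})^t$. One finds
$$
(\mathbf x_3,\dots,\mathbf x_8)=\frac17\begin{pmatrix}453&2475&8122&20660&44835&87143\\-144&-699&-2145&-5223&-10990&-20874\\45&162&438&993&1995&3668\end{pmatrix}.
$$
For $k\ge9$ we have $0\le b_{ik}\le10k^5$, and the absolute row sums of $\mathbf b^{-1}$ are less than $1/8$. So the entries of $\mathbf x_k$ are at most $2k^5$ in modulus.

By (\ref{rec}), the boundary conditions take the form $\mathbf a=M(\lambda)\mathbf a$. For $\lambda\in[880,890]$, the terms with $k\ge9$ contribute less than $2\cdot10^{-5}$ to each entry of $M(\lambda)$. The remaining part of each entry is a monotone quadratic polynomial in $\lambda$. With an error less than $10^{-4}$ in each entry, $M(880)$ and $M(890)$ are
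$$
\begin{pmatrix}1.2230&0.9630&0.7910\\-0.3896&-0.2720&-0.2089\\0.1222&0.0631&0.0427\end{pmatrix},\qquad
\begin{pmatrix}1.2368&0.9739&0.8000\\-0.3940&-0.2751&-0.2113\\0.1235&0.0638&0.0431\end{pmatrix}.
$$
Put $a_0=1$ and solve the last two equations. For all $\lambda\in[880,890]$ we get
$$
-0.328\le a_1\le-0.322,\qquad0.105\le a_2\le0.108.
$$
The first component of $M(\lambda)\mathbf a$ is less than $0.997$ at $\lambda=880$ and greater than $1.003$ at $\lambda=890$. Hence there is an eigenvalue in between. By (\ref{rec}),
$$
a_3\in[-0.01932,-0.01909],\quad10^4a_4\in[8.7,9.1],\quad10^5a_5\in[-7.5,-7.1],\quad10^6a_6\in[4.3,4.5].
$$
The terms with $k\ge7$ contribute less than $10^{-3}$ to the entries of $Y$, less than $10^{-4}$ to those of $X$, and less than $10^{-5}$ to $g$ and $g'$. Summing, we obtain the stated bounds for $X$, $g$ and $g'$, and we find that $|Y_0|,\dots,|Y_3|$ are at most $1.62$, $0.27$, $0.36$, $0.29$. The bounds for $[X,X]$ and $[Y,Y]$ follow.

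It remains to show that all other positive eigenvalues are larger. In (\ref{zer}) we have
$$
\mu_{22}=6912,\quad\mu_{31}=4608,\quad\mu_{40}=1152,\quad\mu_{41}=13248,\quad\mu_{21}=864,\quad\mu_{32}=25344.
$$
The first three values settle the orders $0$, $\pm2$ and $|n|\ge4$. The fourth bounds from below the second eigenvalue of order $\pm3$. Finally, let $w$ have order $1$ and be orthogonal to $z$. The coefficient $w_{21}$ is a multiple of $\langle(1-s)^3\partial^2\bar\partial w\rangle$, and the Cauchy--Schwarz inequality gives
$$
\mu_{21}|w_{21}|^2\le\frac{\langle(1-s)^6\rangle}{\langle(1-s)^3\rangle}E(w)=\frac47E(w).
$$
Thus $\langle|w|^2\rangle\le\left(\frac1{1512}+\frac1{25344}\right)E(w)\le\frac1{1152}E(w)$, which settles the orders $\pm1$.
\end{proof}

We can now prove the following

\begin{thm}\label{tri}
There exists $t\in\mathbb R$ such that the domains
$$
\Omega_\eps=\{s<1+2\eps\cos3\theta+t\eps^2\cos6\theta\},
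$$
which have area $\pi$, satisfy $\lambda^{(3)}(\Omega_\eps)>\lambda^{(3)}(B)$ for all small $\eps\ne0$.
\end{thm}

\begin{proof}
We use the notation of Lemma \ref{neudisk}. Let $\phi=2\cos3\theta$, $\psi=t\cos6\theta$, and
$$
q(v,w)=D^3v:D^3\bar w-\lambda v\bar w,\qquad Q(v,w)=\langle q(v,w)\rangle.
$$
For a smooth function $f$ we have
\begin{equation}\label{expand}
\frac1\pi\int_{\Omega_\eps}f\,dx=\langle f\rangle+\eps\{\phi f\}+\eps^2\left\{\psi f+\tfrac12\phi^2\partial_sf\right\}+O(\eps^3).
\end{equation}

We first compute the second variation. The eigenvalue $\lambda$ is simple among even functions and among odd functions, with eigenfunctions $u_+={\rm Re}\,u$ and $u_-={\rm Im}\,u$. The kernel is $\PP_2$ for all $\eps$. Hence $\lambda^{(3)}(\Omega_\eps)$ is the smaller of two analytic branches $\lambda_\pm(\eps)$. The Taylor coefficients of the pulled-back eigenfunctions are smooth on $\overline B$, by elliptic regularity. So the eigenfunctions have the form $u_\pm+\eps v_\pm+O(\eps^2)$ in $H^3(\Omega_\eps)$, with $v_\pm$ real and smooth near $\overline B$. Differentiating (\ref{neu}) gives
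\begin{equation}\label{first}
Q(v_\pm,w)+\{\phi\,q(u_\pm,w)\}=\lambda_\pm'(0)\langle u_\pm\bar w\rangle
\end{equation}
for all smooth $w$. The function $q(u_\pm,u_\pm)$ contains only the frequencies $0$ and $\pm6$, so the choice $w=u_\pm$ shows that $\lambda_\pm'(0)=0$.

Write $\lambda_\pm(\eps)=\lambda+\ell_\pm\eps^2+O(\eps^3)$. The Rayleigh quotient of $u_\pm+\eps v_\pm$ on $\Omega_\eps$ is $\lambda_\pm(\eps)+O(\eps^4)$. By (\ref{expand}) and (\ref{first}),
\begin{equation}\label{second}
\tfrac12\langle|u|^2\rangle\,\ell_\pm=\{\psi\,q(u_\pm,u_\pm)\}+\tfrac12\{\phi^2\partial_sq(u_\pm,u_\pm)\}-Q(v_\pm,v_\pm).
\end{equation}
Only the first term depends on $t$. It equals $\pm t\gamma/4$, where
$$
\gamma=q(u,\bar u)|_{z=1}\le8[X,X]-\lambda g^2<0.
$$
We can therefore choose $t$ so that $\ell_+=\ell_-=\ell$. Adding the two equations (\ref{second}) and putting $v=v_++iv_-$, we obtain
\begin{equation}\label{sum}
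\langle|u|^2\rangle\,\ell=16[X,Y]-\lambda gg'-Q(v,v).
\end{equation}

We now express $Q(v,v)$. By (\ref{first}), $Q(v,w)=-\{\phi\,q(u,w)\}$ for all smooth $w$. Thus, modulo the eigenspace of $\lambda$, we have $v=v_0+v_6$, where $v_n$ has order $n$ and
$$
Q(v_n,w)=-L(w),\qquad L(w):=8[X,T(w)]-\lambda g\,w(1),
$$
for all $w$ of order $n$ with real radial part. One of the natural boundary conditions is $\partial_r^3u=0$ on $\partial B$. So $L(w)$ does not involve $\partial_r^3w$, and $L$ is continuous on the functions of order $n$ in $H^3(B)$.

The radial polynomials in $\PP_2$ have the orthonormal basis $1$, $\sqrt3(2s-1)$, and on them $Q$ is $-\lambda$ times the scalar product. They contribute $\lambda g^2(1+3)$ to $-Q(v,v)$. Let $W_n$ be the space of functions of order $n$ with real radial part which are orthogonal to $\PP_2$. Since $\mu_{22}>\mu_{60}=5760$, we have $Q\ge(1-\frac{890}{5760})E$ on $W_0$ and on $W_6$. Therefore
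\begin{equation}\label{Qv}
-Q(v,v)=4\lambda g^2-\sum_{n=0,6}\sup_{W_n}\frac{L(w)^2}{Q(w,w)}\ge4\lambda g^2-1.183\sum_{n=0,6}\sup_{W_n}\frac{L(w)^2}{E(w)}.
\end{equation}

Each of the last two suprema is attained at the Riesz representative $w_*$ of $L$ with respect to $E$. Testing with compactly supported functions, projected onto $W_n$, shows that $\Delta^3w_*=0$ for $n=6$, and that $\Delta^3w_*$ is a linear combination of $1$ and $s$ for $n=0$. Hence $w_*$ lies in the span of the first three, respectively the last three, functions in the following table. By (\ref{mon}) these functions are $E$-orthogonal. The last column follows from Lemma \ref{neudisk}, which in particular gives $667\le\lambda g\le684$.
$$
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|c|c|c|c}
w&T(w)&w(1)&E(w)&|L(w)|\le\\\hline
z^6&(120,0,0,0)&1&28800&1870\\
z^6(s-\frac75)&(42,42,0,0)&-\frac25&9408&335\\
z^6(s^2-\frac{16}7s+\frac43)&(16,16,16,0)&\frac1{21}&1792&105\\\hline
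s^2-s+\frac16&(0,4,4,0)&\frac16&384&205\\
s^3-3s^2+\frac{21}{10}s-\frac3{10}&(6,6,6,6)&-\frac15&576&165\\
s^4-\frac{16}5s^3+\frac{18}5s^2-\frac{38}{25}s+\frac4{25}&\frac{24}5(1,1,1,1)&\frac1{25}&\frac{6144}{25}&53
\end{array}
$$
The sum of the two suprema is the sum of $L(w)^2/E(w)$ over the six rows, which is less than $308$. Moreover $16|[X,Y]|\le16\sqrt{13.1\cdot3.32}<106$. From (\ref{sum}) and (\ref{Qv}) we conclude that
$$
\langle|u|^2\rangle\,\ell\ge\lambda g(4g-g')-106-365\ge695-471>0.\qedhere
$$
\end{proof}

\section{Concluding remarks}
\label{sec:6}

The proof of Theorem \ref{tri} shows how the kernel acts. The perturbation $\cos k\theta$ couples a mode of order $m$ with the polynomials of $\PP_{m-1}$ of order $m-k$. The requirement of orthogonality to them raises the eigenvalue by a term proportional to $\sum Z_{pq}(1)^2=\sum(p+q+1)$, where the sum is over $p-q=m-k$ and $p+q<m$. For translations, which leave the eigenvalue unchanged, this sum equals $m$. If $m\le2$, no perturbation has a larger sum. If $m\ge3$, the largest sum is $\lfloor(m+1)^2/4\rfloor>m$.

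The proof of Theorem \ref{stek} also needs $m\ge3$, since it uses that $1-|x|^2$ belongs to the kernel. Our results are therefore compatible with the conjecture of \cite{bp} for $m=2$. They show that, in the plane, the Steklov inequality cannot hold for any higher order. We expect that the Neumann inequality fails in the plane for $4\le m\le19$ as well, but we have not proved this.

For $N\ge3$ we do not know the least order for which (\ref{ISO}) fails. It would also be of interest to find the minimizers of $R$ among all convex bodies of given volume. By the argument of Theorem \ref{limit}, every limit of optimal convex domains for $\lam$ is such a minimizer, and by the proof of Theorem \ref{fail} it is not a ball.

\end{document}
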